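# MINIMAX RATES FOR CENSORED LIFETIMES WITH AN UNKNOWN SAMPLING SET.

Claude

*Autonomous unpublished manuscript*

Abstract. In the Lexis model of selection bias, an individual is recorded when its life-line meets a Borel set. The estimators available for this model use that set through the ages at inclusion. We determine the minimax rates when the set is unknown and only birth dates, exit ages and censoring indicators are recorded. We assume that a positive fraction of the sample is followed from birth, that the hazard rate is $\alpha$-Hölder and bounded away from zero, and that the lower boundary of the set has $\mathbb L^1$ regularity $s\in(0,1]$, together with bounds on the birth and censoring laws. The usual rate for the hazard and the density is then attainable if and only if $s\ge\alpha(\alpha+1)/(2\alpha^2+2\alpha+1)$. The distribution function can be estimated at the rate $\sqrt n$ if and only if $s>1/2$. Strictly above the first threshold, and for $\alpha$ in a compact range, one estimator adapts to both indices. Across this threshold, adaptation to both indices costs a power of $n$.

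AMS Classification: 62G07; 62N01; 62C20.

**Keywords.** Adaptive estimation. Biased data. Hazard rate. Lexis diagram. Minimax lower bound. Right-censoring. Unknown truncation.

## 1. Introduction

We consider $n$ independent identically distributed (i.i.d.) censored lifetimes, selected through a set $\mathcal S$ of the Lexis diagram. We wish to estimate the hazard rate $\lambda$, the density $f$ and the distribution function $F$ of the unbiased lifetime, and to find out how much must be known about the selection in order to do so.

Brunel, Comte & Guilloux (2006) showed that the birth intensity need not be known. Their adaptive estimators of $\lambda$ and $f$ have a mean integrated squared error (MISE) of the usual order $n^{-2\alpha/(2\alpha+1)}$, and they use an estimator of $F$ with squared error of order $1/n$. However, the bias is determined by the birth intensity and by $\mathcal S$ together, and their risk sets are computed from the ages at which the life-lines enter $\mathcal S$. Entry ages are also required in the sharp minimax theory for left truncated data (Efromovich & Chu (2018)). They are unavailable if, for instance, a register does not document from what age it covered each birth cohort.

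Unknown truncation has been studied in other forms. Kontonis *et al.* (2019) and Lee *et al.* (2024) estimate Gaussian or exponential family parameters under an unknown truncation set. Reiß & Selk (2017) estimate functionals of an unknown boundary, using local minima and optional stopping. The closest idea comes from seismology. Van der Elst (2021) estimates an exponential magnitude law under a moving detection threshold by letting each earthquake serve as the threshold for the next one (see also Lippiello *et al.* (2026)). We borrow this idea: an early death shows that individuals born at nearly the same date are probably under observation. We also use pairs of observations much closer than $1/n$, as Robins *et al.* (2008) and Shen *et al.* (2020) do for variance estimation.

Our purpose is to find the exact limit of the results of Brunel *et al.* (2006) when $\mathcal S$ is unknown as well. Suppose that the entry age, as a function of the birth date, has $\mathbb L^1$ regularity $s\in(0,1]$, and that $\lambda$ is $\alpha$-Hölder. Put

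$$\gamma(\alpha,s)=\frac{s}{2s+1}\cdot\frac{2\alpha+1}{\alpha+1},\qquad s_\alpha=\frac{\alpha(\alpha+1)}{2\alpha^2+2\alpha+1}<\frac12 .\tag{1}$$

Under the boundedness and positivity conditions of Section 3.1, we prove that the minimax squared risks are of order

$$n^{-2\alpha/(2\alpha+1)}+n^{-2\gamma(\alpha,s)}\ \text{ for }\lambda\text{ and }f,\qquad \frac1n+\Big(\frac{\ln n}{n^2}\Big)^{2s/(2s+1)}\ \text{ for }F .$$

Thus the usual rates hold without entry ages exactly when $s\ge s_\alpha$ and $s>1/2$, respectively. The power of $n$ in the rate for $F$ also occurs in Shen *et al.* (2020). The logarithm and the exponent $\gamma$ come from the young ages, at which few deaths have yet revealed the sampling set.

For $\alpha$ in a compact range, one estimator attains the usual rate throughout the region $s>s_\alpha$. Below the threshold, adaptation to $\alpha$ with $s$ known costs a logarithmic factor, which we determine. Adaptation to all pairs $(\alpha,s)$ is impossible. All the lower bounds hold even with stationary births and no censoring.

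Section 2 describes the model. Section 3 defines the estimators and bounds their risks. Section 4 states the lower bounds, and Section 5 gives the example behind them. The proofs are in Section 6.

## 2. Sampling and censoring model

2.1. **The Lexis scheme.** We use the model of Brunel *et al.* (2006), which goes back to Keiding (1990) and Lund (2000). Births follow a Poisson process with intensity $\varphi$, and lifetimes are i.i.d. with density $f$. An individual born at date $u$ enters the Borel set $\mathcal S$ at age

$$a(u)=\inf\{y\ge0:(u+y,y)\in\mathcal S\}\in[0,\infty],$$

and is included if it lives to that age. Given their number $n$, the included individuals have i.i.d. birth dates and lifetimes $(\sigma_i,X_i)$, with density proportional to

$$\varphi(u)f(x)\mathbb 1_{\{x\ge a(u)\}}.$$

The bias function is $w(x)=\int\mathbb 1_{\{a(u)\le x\}}\varphi(u)\,du$.

2.2. **The observations.** Let $A_i=a(\sigma_i)$. The time spent in the study is censored by i.i.d. variables $C_i\in[0,\infty]$, independent of the pairs $(\sigma_i,X_i)$. We observe

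$$\sigma_i,\qquad Z_i=X_i\wedge(A_i+C_i),\qquad \delta_i=\mathbb 1_{\{X_i\le A_i+C_i\}},\qquad i=1,\dots,n.$$

The intensity $\varphi$, the censoring law and the function $a$ are all unknown. In particular, the $A_i$ are not observed.

## 3. Estimation procedure

3.1. **Assumptions on the model.** Birth dates lie in $[0,1]$, and we estimate on the age interval $[0,1]$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $\mathbb L^2$ and supremum norms on this interval. Let $\bar a=a\wedge1$ and

$$\omega(r)=\sup_{0\le v\le r\wedge1}\int_0^{1-v}|\bar a(u+v)-\bar a(u)|\,du .$$

We fix a known constant $L\ge4$ and consider the following conditions, for $s\in(0,1]$ and $\alpha>0$.

**(A1)** The density of $\sigma_1$ is at most $L$, $\ \mathbb P(A_1=0)\ge1/L$, $\ \mathbb P(C_1>1)\ge1/L$, and $1/L\le\lambda\le L$ on $[0,1]$.

**(A2)** $\omega(r)\le Lr^s$ for all $r>0$.

**(A3)** With $j=\lceil\alpha\rceil-1$, we have $|\lambda^{(j)}(x)-\lambda^{(j)}(y)|\le L|x-y|^{\alpha-j}$ on $[0,1]$.

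We denote by $\mathcal P(s)$ the class of models satisfying (A1) and (A2), and by $\mathcal P(\alpha,s)$ the class satisfying all three conditions. Both classes decrease as $s$ increases.

The condition on $\mathbb P(A_1=0)$ is the normalized form of the lower bound on $w$ in Brunel *et al.* (2006). The condition on the birth dates and the lower bound on $\lambda$ are additional. For suitable $L$, (A2) holds if $\bar a$ is $s$-Hölder. It holds with $s=1$ if $\bar a$ has bounded variation, as in time-window and cohort studies.

Put $p=e^{-L}/L$. Under (A1), for $t\le1$,

$$\mathbb P(Z_1>1\mid\sigma_1)\ge p,\qquad \frac{pt}{L}\mathbb 1_{\{A_1=0\}}\le\mathbb P(\delta_1=1,Z_1\le t\mid\sigma_1)\le L(t-A_1)_+ .\tag{2}$$

3.2. **Risk sets built from early deaths.** Fix an age $t\in(0,1)$ and an integer $N\ge1$. Let $E_t=\{j:\delta_j=1,Z_j\le t\}$ be the set of *early deaths*. Rank the individuals with $Z_i>t$ by increasing value of $\min_{j\in E_t}|\sigma_i-\sigma_j|$, with $\min\emptyset=\infty$ and ties broken by index. Let $G_{t,N}$ consist of the first $N$. If fewer than $N$ are available, complete the group with fictitious individuals having $A=Z=\infty$ and $\delta=0$.

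For $y\in(t,1]$, define

$$O(y)=\sum_{i\in G_{t,N}}\mathbb 1_{\{Z_i\ge y\}},\qquad D(y)=\sum_{i\in G_{t,N}}\delta_i\mathbb 1_{\{Z_i\le y\}},\qquad d\hat\Lambda_{t,N}(y)=\frac{dD(y)}{O(y)\vee(pN/2)} .$$

This estimator treats every member of the group as having entered by age $t$. The proportion of members for which this is false is

$$\beta_{t,N}=\frac1N\,\#\{i\in G_{t,N}:A_i>t\}.$$

To control it, we set

$$\omega_t(r)=\frac1r\iint_{[0,1]^2}\mathbb 1_{\{|u-v|\le r\}}\,(t-a(v))_+\,\mathbb 1_{\{a(u)>t\}}\,du\,dv .$$

We have $(t-a(v))_+\mathbb 1_{\{a(u)>t\}}\le(\bar a(u)-\bar a(v))_+$, and halving $t$ at least halves $(t-a(v))_+$. Therefore

$$\omega_t(r)\le\omega(r),\qquad\sum_{j\ge1}\omega_{2^{-j}}(r)\le2\omega(r).\tag{3}$$

**Lemma 3.1.** *Assume (A1). There are constants $c_0\in(0,1)$ and $C$, depending only on $L$, such that for $t\in(0,1)$, $1\le N\le c_0n$ and $z\ge1$,*

$$\mathbb P\Big(\beta_{t,N}>C\Big[\frac{\omega_t(r)}t+\frac z{Nt}\Big]\Big)\le4e^{-z},\qquad\text{where } r=r(t,N)=\frac N{c_0n^2t}.$$

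Let $\mathcal F_y$ be generated by all the birth dates and by the deaths and censorings that occur up to age $y$.

**Lemma 3.2.** *Under the same conditions, we have on $(t,1]$*

$$d\hat\Lambda_{t,N}(y)=\lambda(y)\,dy-\rho_{t,N}(y)\,dy+dM_{t,N}(y).$$

*Here $M_{t,N}$ is an $(\mathcal F_y)$-martingale with jumps at most $C/N$ and $d\langle M_{t,N}\rangle\le C\,dy/N$. Moreover $0\le\rho_{t,N}\le L$, and $\bar\rho_{t,N}=\sup_y\rho_{t,N}(y)$ satisfies*

$$\mathbb P\Big(\bar\rho_{t,N}>C\Big[\frac{\omega_t(r)}t+\frac z{Nt}\Big]\Big)\le5e^{-z}.$$

3.3. **Definition of the estimators.** From now on $n$ is large enough that all the bandwidths below are at most $1/4$ and all the group sizes are at least $1$.

3.3.1. *Estimation of the hazard rate.* Fix $0<\alpha_-\le\alpha_+$. Let $K$ be a bounded function vanishing outside $(1/2,1)$, with $\int K=1$ and $\int y^jK(y)\,dy=0$ for $1\le j\le\lceil\alpha_+\rceil$. We work separately on the blocks $J_\tau=(\tau/2,\tau]$, $\tau\in\{1,1/2,1/4,\dots\}$. For $x\in J_\tau$ and $h\le1/4$, put

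$$K_{x,h}(y)=\frac1hK\Big(\frac{y-x}h\Big)\ \text{ if }\tau\le\tfrac12,\qquad K_{x,h}(y)=\frac1hK\Big(\frac{x-y}h\Big)\ \text{ if }\tau=1 .$$

This function vanishes outside $(t,1]$, where $t=(\tau\vee h)/4$. Let $\hat\lambda_{h,N}(x)$ be the point of $[0,L]$ nearest to $\int K_{x,h}\,d\hat\Lambda_{t,N}$.

**Proposition 3.1.** *Assume (A1), and (A3) with $\alpha\le\alpha_+$. For $1\le N\le c_0n$ and $z\ge1$, with probability at least $1-6e^{-z}$,*

$$\int_{J_\tau}(\hat\lambda_{h,N}-\lambda)^2\le C\tau\Big(h^{2\alpha}+\frac1{Nh}+\frac z{Nt}+\frac{\omega(r(t,N))^2}{t^2}\Big),$$

*where $C$ depends only on $L$ and $K$.*

Given $(\alpha,s)$ and $\ell\in\{1,\ln n\}$, we set

$$\bar s=s\wedge\frac\alpha{1+\alpha},\qquad b=\Big(\frac\ell{n^2}\Big)^{\frac{\bar s}{(2\bar s+1)(\alpha+1)}},\qquad\theta=\frac{1+1/\bar s}{2\alpha+1+\alpha/\bar s},$$

$$h_\tau=n^{-\frac1{2\alpha+1}}\vee b\Big(\frac b{\tau\vee b}\Big)^\theta,\qquad N_\tau=\big\lfloor \ell h_\tau^{-2\alpha-1}\wedge c_0n\big\rfloor.\tag{4}$$

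The estimator $\hat\lambda^{(\alpha,s,\ell)}$ equals $\hat\lambda_{h_\tau,N_\tau}$ on each $J_\tau$ with $\tau\ge1/n$, and zero elsewhere. Its rate will be

$$R_n(\alpha,s,\ell)=n^{-2\alpha/(2\alpha+1)}+(\ell/n^2)^{\gamma(\alpha,s)}.$$

To make it adaptive, we apply the method of Lepski (1991) along a curve in the $(\alpha,s)$ plane. Fix $s_*\in(0,1/2]$ and let $\mathcal A_n=\{\alpha_-+j/\ln n:j=0,1,\dots\}\cap[\alpha_-,\alpha_+]$. Put

$$s_n(\alpha)=s_*\wedge\big(s_\alpha+(\ln n)^{-1/2}\big),\qquad\hat\lambda^{[\alpha]}=\hat\lambda^{(\alpha,s_n(\alpha),\ln n)},\qquad V_n(\alpha)=R_n(\alpha,s_n(\alpha),\ln n).$$

For a constant $\kappa>0$, we define $\tilde\lambda=\hat\lambda^{[\hat\alpha]}$, where

$$\hat\alpha=\max\big\{\alpha\in\mathcal A_n:\ \|\hat\lambda^{[\alpha]}-\hat\lambda^{[\alpha']}\|^2\le\kappa V_n(\alpha')\text{ for all }\alpha'\in\mathcal A_n,\ \alpha'\le\alpha\big\}.$$

3.3.2. *Estimation of the density.* With a hazard estimator $\hat\lambda$ we associate $\hat f(x)=\hat\lambda(x)\exp(-\int_0^x\hat\lambda)$. This defines $\hat f^{(\alpha,s,\ell)}$ and $\tilde f$. The formulas $f=\lambda\exp(-\int_0^\cdot\lambda)$ and $\lambda=f/(1-\int_0^\cdot f)$ show that, for any two hazard rates with values in $[0,L]$,

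$$\frac{\|f_0-f_1\|}{1+L}\le\|\lambda_0-\lambda_1\|\le(1+L)e^L\|f_0-f_1\|.\tag{5}$$

3.3.3. *Estimation of the distribution function.* Let

$$r_n=(\ln n/n^2)^{1/(2s+1)},\qquad\mathcal T=\{2^{-j}:j\ge1,\ 2^{-j}\ge r_n^s\},\qquad N(t)=\lfloor c_0n(1\wedge ntr_n)\rfloor .$$

We define

$$\hat\Lambda(x)=\sum_{t\in\mathcal T}\int_{(t,2t]\cap[0,x]}d\hat\Lambda_{t,N(t)},\qquad\hat F=1-e^{-\hat\Lambda}.$$

3.4. **Risk bounds for the estimators.** In the statements below, $g$ denotes either $\lambda$ or $f$, and the constants do not depend on $n$.

**Theorem 3.1.** *Let $\alpha\in[\alpha_-,\alpha_+]$ and $s\in(0,1]$. For $n$ large enough,*

$$\sup_{\mathcal P(\alpha,s)}\mathbb E\|\hat g^{(\alpha,s,1)}-g\|^2\le C\big(n^{-2\alpha/(2\alpha+1)}+n^{-2\gamma(\alpha,s)}\big),$$

$$\sup_{\mathcal P(s)}\mathbb E\|\hat F-F\|_\infty^2\le C\Big(\frac1n+\Big(\frac{\ln n}{n^2}\Big)^{2s/(2s+1)}\Big).$$

**Theorem 3.2.** *Let $\kappa$ exceed a constant depending only on $L,K,\alpha_-,\alpha_+$ and $s_*$. Let $\alpha\in[\alpha_-,\alpha_+]$, and let $s\in(0,1]$ satisfy $s>s_\alpha$ or $s\ge s_*$. For $n$ large enough,*

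$$\sup_{\mathcal P(\alpha,s)}\mathbb E\|\tilde g-g\|^2\le C\Big(n^{-2\alpha/(2\alpha+1)}+\Big(\frac{\ln n}{n^2}\Big)^{\gamma(\alpha,s_*)}\Big).$$

The function $\gamma$ increases in both arguments, and $\gamma(\alpha,s_\alpha)=\alpha/(2\alpha+1)$. With $s_*=1/2$, the second term in Theorem 3.2 is therefore negligible. The resulting estimator uses neither $\alpha$, nor $s$, nor the entry ages, and it attains the rate $n^{-2\alpha/(2\alpha+1)}$ whenever $\alpha\in[\alpha_-,\alpha_+]$ and $s>s_\alpha$.

## 4. Lower bounds

Two small submodels suffice. In both, $\varphi$ is constant on $[0,1]$ and there is no censoring.

- $\mathcal C(\alpha)$ consists of the cohort studies ($a\equiv0$) that satisfy (A1) and (A3).
- $\mathcal E(s)$ consists of the models with $f(x)=e^{-x}$ that satisfy (A1) and (A2).

Both are contained in $\mathcal P(\alpha,s)$.

**Theorem 4.1.** *Let $\alpha>0$, $s\in(0,1/2]$, $\epsilon>0$ and $\gamma=\gamma(\alpha,s)$. There is $c>0$ such that the following hold for $n$ large enough and all estimators $\hat g$ and $\hat F$.*

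*1) $\displaystyle\sup_{\mathcal C(\alpha)\cup\mathcal E(s)}\mathbb E\|\hat g-g\|^2\ge cn^{-2\gamma}$.*

*2) If $\displaystyle\sup_{\mathcal E(s)}\mathbb E\|\hat g-g\|^2\le n^{-2\gamma-\epsilon}$, then $\displaystyle\sup_{\mathcal C(\alpha)}\mathbb E\|\hat g-g\|^2\ge c(\ln n/n^2)^\gamma$.*

*3) $\displaystyle\sup_{\mathcal C(\alpha)\cup\mathcal E(s)}\mathbb E(\hat F(1)-F(1))^2\ge c(\ln n/n^2)^{2s/(2s+1)}$.*

In $\mathcal C(\alpha)$, one observes a direct sample from $f$. This class contains the exponential laws with rate near $1$. It also contains every density obtained from $e^{-x}$ by a perturbation supported in $[0,1]$ with small $\alpha$-Hölder norm. The classical lower bounds $1/n$ for $F(1)$ and $n^{-2\alpha/(2\alpha+1)}$ for $f$ therefore apply (Tsybakov (2009), Chapter 2). The latter passes to $\lambda$ by (5). Together with Theorems 3.1 and 4.1, this gives the minimax rates. For $s>1/2$, the classical terms dominate and Theorem 4.1 is not needed.

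**Corollary 4.1.** *For all $\alpha>0$ and $s\in(0,1]$,*

$$\inf_{\hat g}\sup_{\mathcal P(\alpha,s)}\mathbb E\|\hat g-g\|^2\asymp\begin{cases}n^{-2\alpha/(2\alpha+1)}&\text{if }s\ge s_\alpha,\\ n^{-2\gamma(\alpha,s)}&\text{if }s<s_\alpha,\end{cases}$$

$$\inf_{\hat F}\sup_{\mathcal P(\alpha,s)}\mathbb E\|\hat F-F\|_\infty^2\asymp\begin{cases}1/n&\text{if }s>1/2,\\ (\ln n/n^2)^{2s/(2s+1)}&\text{if }s\le1/2.\end{cases}$$

In particular, at $s=1/2$ the squared risk for $F$ is of order $\sqrt{\ln n}/n$.

Now let $\alpha<\alpha'$ and $s<s_\alpha$. We have $\mathcal C(\alpha)\subset\mathcal P(\alpha,1)$ and $\mathcal E(s)\subset\mathcal P(\alpha',s)$. The minimax MISE of each of these two larger classes is smaller than $n^{-2\gamma(\alpha,s)}$ by a power of $n$. Parts 1) and 2) of Theorem 4.1 thus give the limits of adaptation.

**Corollary 4.2.** *Let $0<\alpha<\alpha'$ and $0<s<s_\alpha$.*

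*1) Every estimator of $g$ exceeds the minimax MISE by a power of $n$ on $\mathcal P(\alpha,1)$ or on $\mathcal P(\alpha',s)$.*

*2) An estimator that is minimax up to a power of $\ln n$ on $\mathcal P(\alpha',s)$ has maximal MISE at least $c(\ln n/n^2)^{\gamma(\alpha,s)}$ on $\mathcal P(\alpha,s)$.*

Hence the logarithm in Theorem 3.2 cannot be reduced when $s=s_*<s_\alpha$ and $\alpha<\alpha_+$. Lastly, we describe what remains when (A2) is dropped.

**Proposition 4.1.** *Under (A1), for an arbitrary Borel set $\mathcal S$, the law of $(\sigma_1,Z_1,\delta_1)$ determines $F$ on $[0,1]$. However, for each $\alpha>0$, the minimax squared risk for $F(1)$ under (A1) and (A3) does not tend to zero.*

## 5. An example

We compare a cohort study with a study whose sampling set has many thin notches. The notches hide some early deaths, and in this way they imitate a lower hazard rate at young ages.

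Let $T\in(0,1]$, and let $d:\mathbb R_+\to[0,1/2]$ be continuous, nonincreasing and zero on $[T,\infty)$. Then $W=1-d$ is a distribution function on $[0,T]$, with an atom of mass at least $1/2$ at zero. Divide the birth period into $k$ cells of length $r=1/k$. In both of the following models, births are stationary and there is no censoring.

*The cohort study $\mathbb P_0$.* Here $a\equiv0$, and the lifetime density $f_0(x)$ is proportional to $W(x)e^{-x}$.

*The notched study $\mathbb P_{\mathbf a}$.* Here $\mathbf a=(a_1,\dots,a_k)\in[0,T]^k$, and $a(u)=a_j$ on the $j$th cell. The sampling set is $\{(u+y,y):0\le u\le1,\ y\ge a(u)\}$, and the lifetime density is $e^{-x}$.

**Proposition 5.1.** *Assume $nrT\le1$, and put $\mathcal I=n^2r\int_0^Ty\,d(y)^2\,dy$. There is a law $\pi$ on $[0,T]$, with $\pi([0,y])\ge W(y)$ for all $y\ge0$, such that for every event $\Omega$ determined by $n$ observations,*

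$$\mathbb P_0(\Omega)^2\le4e^{C\mathcal I}\int\mathbb P_{\mathbf a}(\Omega)\,\pi^{\otimes k}(d\mathbf a).$$

*The constant $C$ is numerical.*

The proof shows that the first death in a cell carries no information for distinguishing the two models. A death at age $y$ is informative only if an earlier one has occurred in the same cell. This accounts for the factors $n^2r$ and $y$ in $\mathcal I$.

## 6. Proofs

We use two standard inequalities. If $S$ is a sum of independent variables with values in $[0,B]$, Chernoff's bounds give

$$\mathbb P(S>2\mathbb ES+Bz)\le e^{-z},\qquad\mathbb P(S<\mathbb ES/2)\le e^{-\mathbb ES/(8B)}.\tag{6}$$

If $\xi$ is the terminal value of a martingale started at zero, with jumps bounded by $B$ and predictable variation bounded by $V$, then (Shorack & Wellner (1986), Appendix B)

$$\mathbb P(|\xi|>y)\le2\exp\big(-y^2/(2V+2By)\big).\tag{7}$$

The constants $c$ and $C$ may change from line to line.

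6.1. **Proof of Lemma 3.1.** Since $\beta_{t,N}\le1$, we may assume that $z\le cNt$ for a small constant $c$, the other case being trivial for large $C$. Then $nt\ge1$, $n\ge2$ and $r\le1/(nt)\le1$.

*Step 1: The members of the group are born close to early deaths.* Divide $[0,1]$ into $k=\lceil1/r\rceil$ equal intervals, so that $nt\le k\le2/r$. Call an interval $I$ good if $\mathbb P(\sigma_1\in I,A_1=0)\ge1/(2Lk)$. The good intervals carry at least $1/(2L)$ of the probability of $\{A_1=0\}$, and each carries at most $L/k$. Their number $k'$ is thus at least $k/(2L^2)$.

Reveal the first $\lfloor n/2\rfloor$ individuals one at a time, and mark a good interval when it receives the birth date of an early death. As long as fewer than $k'/2$ intervals are marked, (2) shows that the next individual marks a new one with conditional probability at least

$$\frac{k'}2\cdot\frac1{2Lk}\cdot\frac{pt}L\ge\frac{pt}{8L^4}.$$

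The number of marked intervals therefore dominates stochastically the minimum of $k'/2$ and a binomial variable with parameters $\lfloor n/2\rfloor$ and $pt/(8L^4)$. Recall that $k'\ge nt/(2L^2)$. By (6), at least $c_1nt$ intervals are marked with probability at least $1-e^{-c_1nt}$, where $c_1\in(0,1)$ depends only on $L$.

On this event, each remaining individual independently has $Z_i>t$ and a birth date in a marked interval with probability at least

$$c_1nt\cdot\frac p{2Lk}\ge\frac{c_1p\,ntr}{4L}.$$

Choose $c_0=c_1p/(16L)$. The expected number of such individuals is then at least $2N$, so there are at least $N$ of them with probability at least $1-e^{-N/4}$. Hence, outside an event of probability at most $e^{-c_1nt}+e^{-N/4}\le2e^{-z}$, every member of $G_{t,N}$ is a real individual born within $r$ of an early death.

*Step 2: Few such individuals enter after age $t$.* Let $S$ be the number of individuals who have $A_i>t$ and are born within $r$ of an early death. None of them belongs to $E_t$. Put

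$$q(v)=\mathbb P(|\sigma_1-v|\le r,\ A_1>t)\le2Lr,\qquad Y=\sum_{j\in E_t}q(\sigma_j).$$

Given $E_t$ and $(\sigma_j)_{j\in E_t}$, the other individuals are i.i.d. Their law is the original one conditioned on not being an early death, an event of probability at least $p$. So $S$ is conditionally binomial with mean at most $nY/p$.

Next, $Y$ is a sum of $n$ independent variables in $[0,2Lr]$, and (2) gives $\mathbb EY\le L^3nr\,\omega_t(r)$. Two applications of (6) show that, outside an event of probability at most $2e^{-z}$,

$$S\le\frac{2n}p\big(2L^3nr\,\omega_t(r)+2Lrz\big)+z .$$

On the event of Step 1, $\beta_{t,N}\le S/N$. Since $N=c_0n^2tr$, we obtain

$$\beta_{t,N}\le C\Big(\frac{\omega_t(r)}t+\frac z{nt}+\frac zN\Big),$$

which proves the lemma. $\square$

6.2. **Proof of Lemma 3.2.** Given $\sigma_i$, the lifetime $X_i$ has hazard rate $\lambda(y)\mathbb 1_{\{y\ge A_i\}}$ and is independent of $A_i+C_i$. Thus $\delta_i\mathbb 1_{\{Z_i\le y\}}$ has $(\mathcal F_y)$-intensity $\lambda(y)\mathbb 1_{\{A_i\le y\le Z_i\}}$. The group $G_{t,N}$ is $\mathcal F_t$-measurable, and $Z_i\ge A_i$. Hence $D$ has intensity $\lambda(O-B)$ on $(t,1]$, where

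$$B(y)=\#\{i\in G_{t,N}:A_i>y\}\le N\beta_{t,N}.$$

The decomposition follows, with

$$\rho_{t,N}=\lambda\Big(1-\frac{O-B}{O\vee(pN/2)}\Big)\in[0,L],\qquad d\langle M_{t,N}\rangle=\frac{\lambda(O-B)}{(O\vee(pN/2))^2}\,dy\le\frac{2L}{pN}\,dy .$$

The jumps of $M_{t,N}$ are at most $2/(pN)$.

Given $\mathcal F_t$, the members of the group satisfy $Z_i\ge1$ independently, each with probability at least $p$. By (6), $O(1)\ge pN/2$ with probability at least $1-e^{-pN/8}$, and in that case $\bar\rho_{t,N}\le2L\beta_{t,N}/p$. Lemma 3.1 now gives the tail bound for $z\le pN/8$. For larger $z$ it follows from $\bar\rho_{t,N}\le L$. $\square$

6.3. **Proof of Proposition 3.1.** Let $\xi(x)=\int K_{x,h}\,dM_{t,N}$ and $U(x)=\xi(x)^2\wedge L^2$. Taylor's formula, Lemma 3.2 and the truncation to $[0,L]$ give

$$(\hat\lambda_{h,N}(x)-\lambda(x))^2\le C\big(h^{2\alpha}+\bar\rho_{t,N}^{\,2}+U(x)\big).$$

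By Lemma 3.2, (3) and the bound $\bar\rho_{t,N}\le L$, with probability at least $1-5e^{-z}$,

$$\bar\rho_{t,N}^{\,2}\le C\Big(\frac{\omega(r)^2}{t^2}+\frac z{Nt}\Big).$$

It remains to bound $\bar U=|J_\tau|^{-1}\int_{J_\tau}U$.

The function $K_{x,h}$ vanishes outside an interval $(x_-,x_-+h/2)$. Apply (7) conditionally on $\mathcal F_{x_-}$, with $B,V\le C/(Nh)$. Since $U\le L^2$, we get $\mathbb P(U(x)>y\mid\mathcal F_{x_-})\le2e^{-cNhy}$ for all $y>0$. After decreasing $c$,

$$\mathbb E\big(e^{cNhU(x)}\mid\mathcal F_{x_-}\big)\le2 .$$

Cut $J_\tau$ into $m=\lceil|J_\tau|/h\rceil$ equal pieces. For $x$ in the first piece, put $x_j=x+j|J_\tau|/m$ for $0\le j<m$. If $m\ge2$, the spacing of these points exceeds $h/2$, so the functions $K_{x_j,h}$ have disjoint supports. Successive conditioning gives

$$\mathbb E\exp\Big(cNh\sum_{j<m}U(x_j)\Big)\le2^m .$$

Averaging over $x$ and using Jensen's inequality, we find $\mathbb E\exp(cNhm\bar U)\le2^m$. Thus, with probability at least $1-e^{-z}$,

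$$\bar U\le C\Big(\frac1{Nh}+\frac z{Nhm}\Big).$$

Since $hm\ge|J_\tau|\vee h\ge t$, the proposition follows. $\square$

6.4. **Proof of Theorem 3.1.**

*Step 1: Summation over the blocks.* Write $t_\tau=(\tau\vee h_\tau)/4$ and $r_\tau=r(t_\tau,N_\tau)$. We claim that, under (A2) and for $\ell\in\{1,\ln n\}$,

$$\sum_{\tau\ge1/n}\tau\Big(h_\tau^{2\alpha}+\frac1{N_\tau h_\tau}+\frac\ell{N_\tau t_\tau}+\frac{\omega(r_\tau)^2}{t_\tau^2}\Big)\le CR_n(\alpha,s,\ell),\tag{8}$$

uniformly for $\alpha\in[\alpha_-,\alpha_+]$ and $s$ bounded away from zero.

Since $\alpha/(1+\alpha)>s_\alpha$, we have $R_n(\alpha,\bar s,\ell)\le CR_n(\alpha,s,\ell)$. We may therefore assume that $s=\bar s$. Put $v_\tau=\tau\vee b$ and $\bar h_\tau=b(b/v_\tau)^\theta$. Then $\bar h_\tau\le h_\tau$, $v_\tau\le4t_\tau$, and

$$n^2\,\bar h_\tau^{\,2\alpha+1+\alpha/s}\,v_\tau^{1+1/s}=n^2b^{(\alpha+1)(2+1/s)}=\ell .$$

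It follows that

$$\frac{\omega(r_\tau)}{t_\tau}\le C\Big(\frac{\ell\,\bar h_\tau^{-2\alpha-1}}{n^2v_\tau^{1+1/s}}\Big)^s=C\bar h_\tau^\alpha .$$

By (4), $1/N_\tau\le C(h_\tau^{2\alpha+1}/\ell+1/n)$ and $1/(nh_\tau)\le h_\tau^{2\alpha}$. The bracket in (8) is therefore at most

$$C\Big(n^{-2\alpha/(2\alpha+1)}+\bar h_\tau^{2\alpha}+\frac\ell{n\tau}\Big).$$

The last term contributes $O(\ln^2n/n)$ to the sum, which is negligible. Since $\alpha/s\ge1+\alpha$,

$$2\alpha\theta-1=\frac{\alpha/s-1}{2\alpha+1+\alpha/s}\ge\frac\alpha{3\alpha+2}.$$

Consequently

$$\sum_\tau\tau\bar h_\tau^{2\alpha}\le b^{2\alpha}\sum_{\tau\le b}\tau+b^{2\alpha+1}\sum_{\tau>b}(\tau/b)^{1-2\alpha\theta}\le Cb^{2\alpha+1}=C(\ell/n^2)^{\gamma(\alpha,s)},$$

and (8) is proved.

*Step 2: The hazard rate and the density.* Integrate the bound of Proposition 3.1 with respect to $z$ on each block, and apply (8) with $\ell=1$. The ages not covered by the blocks contribute at most $L^2/n$. This proves the bound for $\lambda$, and (5) gives it for $f$.

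*Step 3: The distribution function.* Put $\eta=r_n^s$, so that $n^2r_n\eta^2=\ln n$. Let $M$ be the martingale whose increments on $(t,2t]$ are those of $M_{t,N(t)}$, for $t\in\mathcal T$. By Lemma 3.2,

$$\|\hat F-F\|_\infty\le2L\eta+\|M\|_\infty+\sum_{t\in\mathcal T}t\,\bar\rho_{t,N(t)} .$$

We have $|\mathcal T|\le C\ln n$ and $1/N(t)\le C(1/n+1/(n^2tr_n))$. Doob's inequality gives

$$\mathbb E\|M\|_\infty^2\le C\sum_{t\in\mathcal T}\frac t{N(t)}\le C\Big(\frac1n+\frac{\ln n}{n^2r_n}\Big)=C\Big(\frac1n+\eta^2\Big).$$

Write $r(t)=r(t,N(t))$. By Lemma 3.2 and Minkowski's inequality,

$$\mathbb E^{1/2}\Big(\sum_{t\in\mathcal T}t\,\bar\rho_{t,N(t)}\Big)^2\le C\sum_{t\in\mathcal T}\omega_t(r(t))+C\sum_{t\in\mathcal T}\frac1{N(t)} .$$

The second sum is at most $C(\ln n/n+1/(n^2r_n\eta))\le C(\ln n/n+\eta)$. We split the first sum in two.

If $ntr_n\le1$, then $r_n/2\le r(t)\le r_n$, so $\omega_t(r(t))\le2\omega_t(r_n)$. By (3), these terms add up to at most $4L\eta$.

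If $ntr_n>1$, then $\omega_t(r(t))\le L(nt)^{-s}$. These bounds form a geometric series with sum at most $C\eta$.

Altogether, $\mathbb E\|\hat F-F\|_\infty^2\le C(1/n+\eta^2)$. $\square$

6.5. **Proof of Theorem 3.2.** The function $s_n(\cdot)$ is nondecreasing, so $V_n(\cdot)$ is nonincreasing. By the assumption on $s$, for large $n$ we have $s_n(\alpha')\le s$ for all $\alpha'\le\alpha$. Also $h^\alpha\le h^{\alpha'}$ for such $\alpha'$.

Apply Proposition 3.1 with $z=3\ln n$ to every block and every grid point $\alpha'\le\alpha$, and then use (8). With probability at least $1-C\ln^2n/n^3$,

$$\|\hat\lambda^{[\alpha']}-\lambda\|^2\le C_*V_n(\alpha')\quad\text{for all }\alpha'\in\mathcal A_n,\ \alpha'\le\alpha,$$

where $C_*$ depends only on $L,K,\alpha_-,\alpha_+$ and $s_*$.

Let $\alpha^\circ$ be the largest grid point not exceeding $\alpha$, and take $\kappa\ge4C_*$. On the event above, $\hat\alpha\ge\alpha^\circ$, and hence

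$$\|\tilde\lambda-\lambda\|^2\le2(\kappa+C_*)V_n(\alpha^\circ).$$

On its complement the loss is at most $L^2$.

The exponents in $V_n$ are Lipschitz functions of $\alpha$, and $\alpha-\alpha^\circ\le1/\ln n$. So $V_n(\alpha^\circ)\le CV_n(\alpha)$. If $s_n(\alpha)=s_*$, this is the required bound. Otherwise $s_n(\alpha)=s_\alpha+(\ln n)^{-1/2}$, and

$$(\ln n/n^2)^{\gamma(\alpha,s_n(\alpha))}\le n^{-2\alpha/(2\alpha+1)}\,e^{-c\sqrt{\ln n}}\ln n\le Cn^{-2\alpha/(2\alpha+1)}.$$

The result for $f$ follows from (5). $\square$

6.6. **Proof of Proposition 5.1.**

*Step 1: Poisson experiments.* Let $Q_0$ and $Q_{\mathbf a}$ be the laws of the Poisson processes on $[0,1]\times\mathbb R_+$ with intensities

$$4ne^{-x}W(x)\qquad\text{and}\qquad4ne^{-x}\mathbb 1_{\{x\ge a(u)\}}.$$

Given a configuration with at least $n$ points, let $\phi$ be the probability that $n$ of them, drawn at random without replacement, form a sample in $\Omega$. Put $\phi=0$ for smaller configurations.

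Given their number, the points are i.i.d., with the law of one observation under $\mathbb P_0$ or $\mathbb P_{\mathbf a}$. Under $Q_0$ this number has mean at least $2n$, so it is at least $n$ with probability at least $1/2$. Therefore

$$\int\phi\,dQ_0\ge\tfrac12\mathbb P_0(\Omega),\qquad\int\phi\,dQ_{\mathbf a}\le\mathbb P_{\mathbf a}(\Omega).$$

Let $Q=\int Q_{\mathbf a}\,\pi^{\otimes k}(d\mathbf a)$. By the Cauchy–Schwarz inequality, it suffices to choose $\pi$ so that $\int(dQ_0/dQ)^2\,dQ\le e^{C\mathcal I}$. The cells are i.i.d. under both $Q_0$ and $Q$, so we consider a single cell.

*Step 2: The likelihood ratio in a cell.* Put $\nu=4nr$. Within a cell, the birth dates are uniform and independent of the ages $x_i$ under all the laws considered. Take as reference for the ages the Poisson process with intensity $\nu e^{-x}$. With entry age $a$, the likelihood is

$$\exp\big(\nu(1-e^{-a})\big)\,\mathbb 1_{\{\min_ix_i\ge a\}}.$$

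We choose

$$\pi(da)\propto\exp\big(-\nu(1-e^{-a})\big)\,dW(a).$$

The density of $\pi$ with respect to $dW$ is decreasing, so $\pi([0,y])\ge W(y)$.

With this choice, the likelihood under $Q$ is proportional to $W(\min_ix_i)$, where $W(\min\emptyset)=1$. Under $Q_0$ it is proportional to $\prod_iW(x_i)$. Let $i_0$ be the index of the smallest age, and let $\mathbb E_0$ denote expectation under $Q_0$. In one cell,

$$\frac{dQ}{dQ_0}=\frac R{\bar R},\qquad R=\prod_{i\ne i_0}\frac1{W(x_i)}\ge1,\qquad\bar R=\mathbb E_0R\ge1 .$$

It follows that, in one cell,

$$\int\Big(\frac{dQ_0}{dQ}\Big)^2dQ=\mathbb E_0\frac{\bar R}R=1+\mathbb E_0\frac{(R-\bar R)^2}{R\bar R}\le1+\mathbb E_0(R-1)^2 .$$

*Step 3: The second moment.* Let $m$ be the number of ages in $[0,T]$. We have $R\le2^m$ and $1-1/R\le\sum_{i\ne i_0}d(x_i)$. Therefore

$$(R-1)^2\le4^mm\sum_{i\ne i_0}d(x_i)^2\le4^mm\sum_{i\ne j}d(x_i)^2\mathbb 1_{\{x_j<x_i\}} .$$

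By Mecke's formula (Last & Penrose (2017), Theorem 4.4), the expectation of a sum over ordered pairs of Poisson points is obtained by adding two points to the process and integrating them against the intensity. Here it gives

$$\mathbb E_0(R-1)^2\le\mathbb E_0\big[4^{m+2}(m+2)\big]\,\nu^2\int_0^Ty\,d(y)^2\,dy .$$

The variable $m$ is Poisson with mean at most $\nu T\le4$, so the right-hand side is at most $Cr\mathcal I$. Taking the product over the $1/r$ cells completes the proof. $\square$

6.7. **Proof of Theorem 4.1.**

*Step 1: Reduction to the example.* Suppose that $nrT\le1$ and $\int d\le r^s/2$. Under $\pi$, we have $\mathbb Ea_j\le\int d$, and $a_j=0$ with probability at least $1/2$. By (6), and since $s\le1/2$, outside a set of $\pi^{\otimes k}$-probability at most $\varepsilon_k=e^{-\sqrt k}+e^{-k/16}$ we have

$$\int_0^1a\le2r^s,\qquad\#\{j:a_j=0\}\ge k/4 .$$

For such $\mathbf a$, the density $e^{-a}/\int e^{-a}$ of $\sigma_1$ is at most $e$, and $\mathbb P_{\mathbf a}(A_1=0)\ge1/4$. The total variation of $a$ is at most $2\sum_ja_j$, so

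$$\omega(v)\le2\Big(1\wedge\frac vr\Big)\int_0^1a\le4v^s .$$

Hence $\mathbb P_{\mathbf a}\in\mathcal E(s)$.

Consider one of the parameters $\lambda$, $f$ or $F(1)$. Let $\Delta$ be the distance between its value under $\mathbb P_0$ and its value under the exponential law. For a given estimator, let $\mathcal R_0$ be the squared risk under $\mathbb P_0$, and let $\mathcal R_1$ be the maximal squared risk on $\mathcal E(s)$. Let $\Omega$ be the event that the estimator is at distance less than $\Delta/2$ from the value under $\mathbb P_0$.

If $\mathcal R_0<\Delta^2/8$, then $\mathbb P_0(\Omega)\ge1/2$. On the other hand, $\mathbb P_{\mathbf a}(\Omega)\le4\mathcal R_1/\Delta^2$ whenever $\mathbb P_{\mathbf a}\in\mathcal E(s)$. Proposition 5.1 thus gives a constrained risk inequality of the type of Brown & Low (1996):

$$\mathcal R_0\ge\frac{\Delta^2}8\qquad\text{or}\qquad\mathcal R_1\ge\frac{\Delta^2}4\Big(\frac{e^{-C\mathcal I}}{16}-\varepsilon_k\Big).\tag{9}$$

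Put $\tilde d(x)=\int_0^\infty d(x+y)e^{-y}\,dy$. Under $\mathbb P_0$,

$$\lambda_0=\frac{1-d}{1-\tilde d},\qquad1-F_0(1)=\frac{e^{-1}}{1-\tilde d(0)} .\tag{10}$$

The function $\tilde d$ is an average of translates of $d$, so its $\alpha$-Hölder norm on $\mathbb R_+$ is at most that of $d$. When the latter is small enough, $\lambda_0-1$ has small Hölder norm and $\mathbb P_0\in\mathcal C(\alpha)$.

In the remaining steps, $\psi$ is a smooth nonincreasing function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and $\epsilon_0\in(0,1/2]$ is a small constant. For $\ell\in\{1,\ln n\}$, we take

$$k=\big\lceil(n^2/\ell)^{1/(2s+1)}\big\rceil,\qquad r=1/k,\qquad b=r^{s/(\alpha+1)} .$$

Then $n^2r^{1+2s}\le\ell$ and $nr\le\sqrt\ell$. Moreover $b$ is bounded by a negative power of $n$, and $\varepsilon_k$ decreases faster than any power of $n$.

*Step 2: Proof of 1) and 2).* Take $d(y)=\epsilon_0b^\alpha\psi(y/b)$ and $T=b$. The Hölder norm of $d$ is $O(\epsilon_0)$, and

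$$nrT\to0,\qquad\int d\le\epsilon_0r^s,\qquad\mathcal I\le\epsilon_0^2n^2rb^{2\alpha+2}\le\epsilon_0^2\ell .$$

Since $\tilde d\le\int d\le\epsilon_0b^{\alpha+1}$, formula (10) gives $1-\lambda_0\ge\epsilon_0b^\alpha(1-b)$ on $[0,b/2]$. For $\lambda$, and by (5) for $f$, we obtain

$$\Delta^2\ge cb^{2\alpha+1}\ge c(\ell/n^2)^\gamma .$$

With $\ell=1$, (9) proves 1).

For 2), take $\ell=\ln n$, and $\epsilon_0$ so small that $e^{-C\mathcal I}\ge n^{-\epsilon/2}$. The second alternative in (9) would give $\mathcal R_1\ge cn^{-2\gamma-\epsilon/2}$, which contradicts the hypothesis for large $n$. So the first alternative holds.

*Step 3: Proof of 3).* We now spread the notches over many scales of depth. Take $\ell=\ln n$, and let $q$ be the largest integer with $4^{-q}\ge b$, so that $q\asymp\ln n$. Put

$$d(y)=\frac{\epsilon_0r^s}q\sum_{j=q}^{2q-1}2^j\psi(2^jy),\qquad T=2^{-q}\le2\sqrt b .$$

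The Hölder norm of $d$ is at most $C\epsilon_0r^s4^{q(\alpha+1)}\le C\epsilon_0$. We also have $nrT\to0$ and $\epsilon_0r^s/2\le\int d\le\epsilon_0r^s$. Furthermore,

$$\int y\,d(y)^2\,dy\le\frac{\epsilon_0^2r^{2s}}{q^2}\sum_{j,j'=q}^{2q-1}2^{-|j-j'|}\le\frac{3\epsilon_0^2r^{2s}}q .$$

Thus $\mathcal I\le3\epsilon_0^2\ln n/q$ remains bounded. By (10), the two values of $F(1)$ differ by

$$\Delta\ge e^{-1}\tilde d(0)\ge e^{-2}\int d\ge cr^s .$$

Inequality (9) concludes the proof. $\square$

6.8. **Proof of Proposition 4.1.** For any Borel set $\mathcal S$, the function $\bar a$ is bounded and Lebesgue measurable. Translation is continuous in $\mathbb L^1$, so $\omega(r)\to0$ as $r\to0$. Fix $0<t<x\le1$ and take $N=\lfloor c_0n\rfloor$. Then $r(t,N)\le1/(nt)\to0$, and Lemma 3.2 shows that

$$\int_{(t,x]}d\hat\Lambda_{t,N}\longrightarrow\int_t^x\lambda\quad\text{in probability.}$$

The law of the observations therefore determines $\int_t^x\lambda$. Letting $t\to0$, it determines $F(x)$.

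For the second assertion, take $d=\epsilon_0\psi$ and $T=1$, with $\epsilon_0$ so small that $\mathbb P_0\in\mathcal C(\alpha)$. By (10), the two values of $F(1)$ differ by some $\Delta>0$ that depends neither on $n$ nor on $k$. Outside a set of $\pi^{\otimes k}$-probability at most $e^{-k/16}$, the model $\mathbb P_{\mathbf a}$ satisfies (A1) and (A3). Fix $n$ and let $k\to\infty$, so that $nrT\le1$ eventually and $\mathcal I\to0$. The argument leading to (9) then shows that the minimax squared risk is at least $\Delta^2/64$. $\square$

## References

Brown, L.D. & Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Brunel, E., Comte, F. & Guilloux, A. (2006). Adaptive nonparametric strategies for censored lifetimes with unknown sampling bias. Preprint.

Efromovich, S. & Chu, J. (2018). Hazard rate estimation for left truncated and right censored data. *Ann. Inst. Statist. Math.* **70**, 889-917.

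van der Elst, N.J. (2021). B-positive: a robust estimator of aftershock magnitude distribution in transiently incomplete catalogs. *J. Geophys. Res. Solid Earth* **126**.

Keiding, N. (1990). Statistical inference in the Lexis diagram. *Philos. Trans. Roy. Soc. London Ser. A* **332**, 487-509.

Kontonis, V., Tzamos, C. & Zampetakis, M. (2019). Efficient truncated statistics with unknown truncation. In *Proc. 60th IEEE Symposium on Foundations of Computer Science*.

Last, G. & Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lee, J.H., Mehrotra, A. & Zampetakis, M. (2024). Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. arXiv:2410.01656.

Lepski, O.V. (1991). Asymptotically minimax adaptive estimation I: upper bounds. Optimally adaptive estimates. *Theory Probab. Appl.* **36**, 682-697.

Lippiello, E., Godano, C. & Petrillo, G. (2026). Improving estimates of the b-value in regional catalogs by means of the b-more-positive method. *Seismica* **5**, no. 2.

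Lund, J. (2000). Sampling bias in population studies - How to use the Lexis diagram. *Scand. J. Statist.* **27**, 589-604.

Reiß, M. & Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* **23**, 1022-1055.

Robins, J., Li, L., Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335-421. Institute of Mathematical Statistics.

Shen, Y., Gao, C., Witten, D. & Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589-3618.

Shorack, G.R. & Wellner, J.A. (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
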